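# Rank statistics for binary and time-to-event outcomes: Chernoff–Savage and Hodges–Lehmann theorems under censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Kaplan–Meier tests are the censored-data counterpart of the $t$-test. We determine how much of their efficiency a rank test can guarantee. All results concern contiguous alternatives, survival times with a positive density, and a fixed horizon at which patients remain at risk. Censoring is independent, otherwise arbitrary, and may differ between groups.

For each positive weight function we construct a rank test that is at least as powerful as the weighted Kaplan–Meier test whenever treatment shifts survival by a constant on the time scale used by that test. The same rank test serves for every scale, and it is asymptotically the only test that does. The domination extends to statistics combining survival with a binary response, for instance when the two components are nonnegatively correlated. With the Pepe–Fleming weight and comparison from time zero, the new survival test also has efficiency at least $2/\pi$ relative to the log-rank test under proportional or waning effects.

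In that setting we find all pairs of efficiencies that one test can guarantee relative to the Pepe–Fleming test under shifts, on every scale, and to the log-rank test under proportional hazards. The best common guarantee is about $0.8155$.

## 1. Introduction

Trials of cancer immunotherapies record both tumor response and survival, and their hazards are often not proportional. For this setting Bofill Roig and Gómez Melis (2020) introduced the $\mathcal L$-class. Its members add a difference of proportions to a weighted area between two Kaplan–Meier curves. The area statistic is due to Pepe and Fleming (1989, 1991), and includes the difference of restricted mean survival times.

An investigator choosing between such a statistic and a rank test needs to know how much either choice can lose. Bofill Roig and Gómez Melis describe the Pepe–Fleming weight as competitive with the log-rank test. The weights they list are mostly functions of ranks, but the area is taken with respect to time. Its efficiency therefore depends on the unknown shapes of the survival and censoring curves.

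Without censoring, two classical theorems settle the comparison for shift alternatives. The Wilcoxon test has efficiency at least $0.864$ relative to the $t$-test (Hodges and Lehmann, 1956), and the normal scores test has efficiency at least $1$ (Chernoff and Savage, 1958). There are multivariate versions (Hallin and Paindaveine, 2002; Deb, Bhattacharya and Sen, 2021).

With censoring, optimal rank tests for a given alternative are known (Prentice, 1978; Gill, 1980). Area tests have been compared with the log-rank test through efficiency formulas and particular models (Pepe and Fleming, 1991; Tian et al., 2018). Other procedures protect against a prespecified family of alternatives (Gastwirth, 1985; Shen and Cai, 2001; Ditzhaus and Pauly, 2018; Magirr and Öhrn, 2024). To our knowledge, no analogue of the two classical theorems has been available that holds over both survival and censoring distributions.

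We prove such theorems for contiguous alternatives, under the conditions of Section 3.1. The main idea is to choose the scores so that each death time contributes a prescribed share of the variance. For complete data this rule gives the normal scores. Under censoring it gives new scores, which require no density estimation.

Several ingredients are borrowed. The rule is a symmetric matrix scaling (Marshall and Olkin, 1968), known in finance as risk budgeting (Maillard, Roncalli and Teïletche, 2010). Our use of the Cauchy–Schwarz inequality follows Gastwirth and Wolff (1968). The passage from a least favorable alternative to a maximin test follows Huber (1964) and Gastwirth (1966). Censoring is handled by a one-sided form of the integration by parts of Stein (1972).

Section 2 defines the statistics. Section 3 gives their limit distribution and the Chernoff–Savage theorem. Section 4 gives the sharp bounds involving the log-rank test. Examples and a discussion follow, and the proofs are in the Supplementary material at the end.

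## 2. A class of binary and survival rank statistics

Group $i$ ($i=0$ for control, $i=1$ for intervention) has $n^{(i)}$ patients, response probability $p^{(i)}$, survival function $S^{(i)}$ and cumulative hazard $\Lambda^{(i)}$. Put $n=n^{(0)}+n^{(1)}$ and $N=n^{(0)}n^{(1)}/n$. For a window $[\tau_0,\tau]$ with $0\le\tau_0<\tau$, the null hypothesis is
$$\mathrm H_0:\quad p^{(0)}=p^{(1)}\quad\text{and}\quad S^{(0)}=S^{(1)}\ \text{ on }[\tau_0,\tau].$$

Hats denote sample proportions, Kaplan–Meier estimators and Nelson–Aalen estimators. Let $\hat\sigma_b^2=\hat p(1-\hat p)$, with $\hat p$ the pooled proportion. For a weight $\hat Q$ and an increasing time scale $x$, define
$$B_n=\frac{\sqrt N(\hat p^{(1)}-\hat p^{(0)})}{\hat\sigma_b},\qquad U_n(x)=\sqrt N\int_{\tau_0}^{\tau}\hat Q\,(\hat S^{(1)}-\hat S^{(0)})\,dx .$$

An $\mathcal L$-statistic combines the two standardized components with weights $\omega_b\ge0$ and $\omega_s>0$. After consistent standardization it has the form
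$$L_n(x)=\hat aB_n+\hat b\,U_n(x),\qquad \hat a\to_P a=\frac{\omega_b}{(\omega_b^2+\omega_s^2+2\omega_b\omega_s\rho)^{1/2}},\qquad \hat b\to_P b>0,$$
where $\rho$ is the limiting correlation of the components. The original class has $x(t)=t$. The weighted Kaplan–Meier test is the case $a=0$.

Let $t_1<t_2<\cdots$ be the pooled death times in $[0,\tau]$. Suppose the $j$th death occurs in group $i(j)$, in a patient with response $X_j$. Let $Y_j$ be the number then at risk in that group, and $\bar X_j$ their mean response. Put $\hat F=1-\sum_i(n^{(i)}/n)\hat S^{(i)}$ and
$$\Delta\hat V_j=\frac{N}{Y_j^2},\qquad \Delta\hat A_j=\frac{N(\bar X_j-X_j)}{\hat\sigma_b\,n^{(i(j))}Y_j},\qquad \hat m_j\propto \hat Q(t_j)\,\Delta\hat F(t_j)\,I\{t_j\ge\tau_0\},$$
normalized so that $\sum_j\hat m_j=1$.

Consider $\mu_j\ge0$, with $\mu_j=0$ when $\hat m_j=0$, and write $K_j=\sum_{l\ge j}\mu_l$. Choose the $\mu_j$ to
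$$\text{maximize }\sum_{\hat m_j>0}\hat m_j\log\mu_j\quad\text{subject to}\quad \hat a^2+2\hat a\sum_jK_j\Delta\hat A_j+\sum_jK_j^2\Delta\hat V_j\le1. \tag{1}$$
For $\hat a<1$ this convex program has a unique solution. The proposed statistic is
$$R_n=\hat aB_n+\sqrt N\sum_j\mu_j\{\hat\Lambda^{(0)}(t_j)-\hat\Lambda^{(1)}(t_j)\}. \tag{2}$$
We reject when $R_n>z_\alpha=\Phi^{-1}(1-\alpha)$. On the asymptotically negligible event that (2) is undefined, we set $R_n=0$.

The second term of (2) is a weighted log-rank statistic. If $\hat Q$ is a function of the estimated survival and censoring curves, then, for given $\hat a$, the statistic is unchanged by increasing transformations of time.

## 3. Large sample results

### 3.1 Further notation and assumptions

Let $G^{(i)}$ be the censoring survival functions and $y^{(i)}(t)=S^{(i)}(t)G^{(i)}(t-)$. A *null law* satisfies $\mathrm H_0$ and the following two conditions.

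1. The groups are independent random samples, and $n^{(i)}/n\to\pi^{(i)}\in(0,1)$. The response $X$ is always observed and has mean $p\in(0,1)$. Within each group, censoring is independent of the pair $(X,T)$, where $T$ is the survival time.
2. In each group $T$ has a density that is positive on $(0,\tau]$, and $y^{(i)}(\tau)>0$.

We impose two conditions on the statistics.

3. The weight $\hat Q\ge0$ converges uniformly on the window, in probability, to a bounded function $Q$ that is almost everywhere continuous and positive.
4. We have $a<1$, or equivalently $\omega_s+2\omega_b\rho>0$. This holds whenever $\rho\ge0$ or $\omega_b=0$.

On the window, write $S$, $\Lambda$, $F=1-S$ and $f=F'$ for the common functions. Define
$$q=\int_{\tau_0}^\tau Q\,dF,\qquad dm=q^{-1}Q\,dF,\qquad W_n=\sqrt N\{(\hat\Lambda^{(0)}-\Lambda^{(0)})-(\hat\Lambda^{(1)}-\Lambda^{(1)})\}.$$

Under a null law, $(B_n,W_n)$ converges to a centered Gaussian pair $(B,W)$. The variable $B$ has variance one. The process $W$ is a continuous martingale, with variance $V$ and covariance $A$ with $B$ given by
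$$V(t)=\sum_i(1-\pi^{(i)})\int_0^t\frac{d\Lambda^{(i)}}{y^{(i)}},\qquad A(t)=\frac1{\sigma_b}\sum_i(1-\pi^{(i)})\{P^{(i)}(X=1\mid T>t)-p\}.$$

A *contiguous alternative* perturbs the laws of $(X,T)$ at rate $n^{-1/2}$ along paths differentiable in quadratic mean. Then
$$\sqrt N(p_n^{(1)}-p_n^{(0)})\to g,\qquad \sqrt N(S_n^{(1)}-S_n^{(0)})\to\mathcal G\quad\text{on the window}.$$

A *time scale* is a locally absolutely continuous function $x$ with $x'>0$ almost everywhere and $\int_{\tau_0}^\tau F^{1/3}dx<\infty$. Examples are $t$ and, for Weibull survival, $\log t$.

The *gain* on the scale $x$ is $\theta=\mathcal Gx'/f$. To first order, $\theta/\sqrt N$ is the horizontal distance between the survival curves on that scale. A constant gain is a shift when $x(t)=t$, and an accelerated failure time effect when $x(t)=\log t$. Constancy is required only on the window, so delayed effects are allowed when $\tau_0>0$. When $\tau_0=0$, a contiguous constant gain requires $f/x'$ to vanish at zero.

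A test has *noncentrality* $\eta$ if its limiting power is $\Phi(\eta-z_\alpha)$. When $\eta>0$, a second test has *efficiency at least $e$* relative to it if the lower limit of its power is at least $\Phi(\sqrt e\,\eta-z_\alpha)$.

### 3.2 Asymptotic distribution

For a nonnegative measure $\mu$ on $[\tau_0,\tau]\setminus\{0\}$, put $K(t)=\mu[t,\tau]$. If $K\in L^2(V)$, define
$$R=aB+\int_0^\tau K\,dW,\qquad H(t)=\operatorname{Cov}\{R,W(t)\}=aA(t)+\int_0^tK\,dV .$$

**Theorem 3.1.** *Under conditions 1–4 there is exactly one such $\mu$ for which*
$$\operatorname{Var}R=1\qquad\text{and}\qquad H\,d\mu=\kappa\,dm\ \text{ for some constant }\kappa. \tag{3}$$
*The constant is positive, and equals $1$ if $a=0$. Moreover, $R_n=aB_n+\int K\,dW_n+o_P(1)$. Thus $R_n$ is asymptotically standard normal under the null law. Under a contiguous alternative, the tests based on $R_n$ and $L_n(x)$ have noncentralities $ag/\sigma_b+\eta_R$ and $ag/\sigma_b+\eta_L$, where*
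$$\eta_R=\int\frac{\mathcal G}{S}\,d\mu,\qquad \eta_L=bq\int\theta\,dm .$$

Since $\mu\ge0$, the test also keeps its asymptotic level under contiguous laws with $g\le0$ and $\mathcal G\le0$.

### 3.3 A Chernoff–Savage theorem

**Theorem 3.2.** *Assume conditions 1–4. Let $x$ be any time scale, and let $r$ be the limiting correlation of $R_n$ and $L_n(x)$. Then $\kappa-(1-r)>0$. For every contiguous alternative with $\mathcal G\ge0$ and $\mathcal G\not\equiv0$,*
$$\frac{\eta_R}{\eta_L}\ \ge\ \frac{\kappa}{\kappa-(1-r)}\cdot\frac{\big(\int\sqrt\theta\,dm\big)^2}{\int\theta\,dm}. \tag{4}$$
*In particular, if the gain is a positive constant, $R_n$ is asymptotically at least as powerful as $L_n(x)$, whatever the value of $g$. It is strictly more powerful unless $R_n-L_n(x)\to_P0$. For $a=0$ and constant gain, its efficiency is at least $1/r^2$.*

For $a=0$ the statistic $R_n$ does not involve $x$. It therefore competes with a weighted Kaplan–Meier test that has been told the scale on which the gain is constant. No other test does so successfully.

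**Theorem 3.3.** *Let $a=0$, fix a null law, and assume condition 3. Suppose a sequence of tests has asymptotic level $\alpha$ at this law. Suppose also that, for every time scale $x$, it has efficiency at least $1$ relative to $L_n(x)$ against positive constant gains on that scale. Then it agrees with $I\{R_n>z_\alpha\}$ with probability tending to one.*

## 4. On the choice of weights

In this section $a=0$ and $\tau_0=0$. The Pepe–Fleming weight is
$$v_c(t)=\frac{G^{(0)}(t-)G^{(1)}(t-)}{\pi^{(0)}G^{(0)}(t-)+\pi^{(1)}G^{(1)}(t-)} ,$$
and $\hat v_c$ is its Kaplan–Meier estimate. The *Pepe–Fleming test* is $L_n(x)$ with $\hat Q=\hat v_c$. The *hazard effect* of an alternative is $d(\mathcal G/S)/d\Lambda$. This is the local log hazard ratio of control to intervention.

### 4.1 Efficiency relative to log-rank tests

**Theorem 4.1.** *Assume conditions 1–3 with $Q=v_c\psi^2$, where $\psi$ is bounded away from $0$ and $\infty$ and $Sv_c\psi$ is nonincreasing. Suppose the hazard effect is $\psi\beta$, with $\beta$ nonnegative, nonincreasing and not almost everywhere zero. Then $R_n$ has efficiency at least $2/\pi$ relative to the log-rank test with weight $\psi$.*

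The choice $\psi=1$ gives the Pepe–Fleming weight and the ordinary log-rank test. It covers proportional hazards, proportional odds and other waning effects. The choice $\psi=1/\max(S,s^*)$ gives the test proposed for delayed effects by Magirr and Burman (2019).

### 4.2 The exact trade-off

Call a pair $(e_1,e_2)$ *attainable* if one sequence of tests has the following three properties at every null law:

- It has asymptotic level $\alpha$.
- For every time scale, it has efficiency at least $e_1$ relative to the Pepe–Fleming test on that scale, against positive constant gains on that scale.
- It has efficiency at least $e_2$ relative to the log-rank test, against positive constant hazard effects.

For $0\le\nu<1$ define
$$c=c(\nu)=\frac{\sqrt2\,\nu\,\Gamma\{(1-\nu)/2\}}{\Gamma(1-\nu/2)},\qquad s=2\nu+1-\frac{c}{c'(\nu)},\qquad \ell=c+\frac2{c'(\nu)},$$
$$e_1(\nu)=\frac{s^3}{s+c\ell},\qquad e_2(\nu)=\frac{\ell^2}{s+c\ell}. \tag{5}$$
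This curve starts at $(1,2/\pi)$ and tends to $(0,1)$ as $\nu\to1$.

**Theorem 4.2.** *Each pair $(e_1(\nu),e_2(\nu))$ is attained by a weighted log-rank test with rank-based weights. No other attainable pair is at least as large in both coordinates. Consequently, a pair with $e_1>0$ is attainable if and only if $e_1\le e_1(\nu)$ and $e_2\le e_2(\nu)$ for some $\nu\in[0,1)$.*

The converse covers all tests, including maxima of several statistics. It shows that $2/\pi$ is sharp in Theorem 4.1 for $\psi=1$. It also shows that the log-rank test, which has $e_2=1$, has no positive guarantee relative to the Pepe–Fleming test.

The largest $e$ for which $(e,e)$ is attainable occurs where $s^3=\ell^2$. Numerically it is $0.8155$.

**Table 1.** Best simultaneous guarantees, evaluated from (5).

| $\nu$ | 0 | 0.2 | 0.4 | 0.4536 | 0.6 | 0.8 |
|---|---|---|---|---|---|---|
| Relative to Pepe–Fleming, $e_1$ | 1 | 0.974 | 0.865 | 0.8155 | 0.626 | 0.259 |
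| Relative to log-rank, $e_2$ | 0.637 | 0.708 | 0.792 | 0.8155 | 0.882 | 0.962 |

## 5. Examples

Two limiting cases illustrate equation (3). In both, $a=0$, $\tau_0=0$ and $Q=v_c$.

*Complete follow-up.* Suppose there is no censoring and $S(\tau)=0$. With $z=\Phi^{-1}(F)$, the equation is solved by $K=\phi(z)-zS$ and $H=\phi(z)/S$. Then $d\mu=S\,dz$, so the statistic is the area between the survival curves on the scale $z$. This is the normal scores test.

*Rare events.* Suppose all patients are followed to $\tau$ and $S(\tau)\to1$. Let $u$ be the fraction of deaths that have occurred. The solution has log-rank weight proportional to $\Phi^{-1}(1-u/2)$, and efficiency $2/\pi$ under proportional hazards.

With constant hazards, that alternative is a constant gain on the scale $\log t$. The Pepe–Fleming test on this scale has efficiency $1/2$, in agreement with Theorem 3.2. On the scale $t$, where the gain is not constant, it has efficiency $3/4$. Thus the second factor in (4) cannot be omitted.

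The value $3/4$ depends on the hazard being constant. Suppose almost all of the time axis is used up by the first fraction $\varepsilon$ of the deaths. The Pepe–Fleming statistic then gives almost no weight to the remaining deaths, and its efficiency under proportional hazards is at most about $\varepsilon$.

## 6. Discussion

Neither the log-rank test nor the Pepe–Fleming test has a positive efficiency guarantee against the alternatives for which the other is designed. Rank tests whose scores depend on the censoring pattern do have such guarantees, and Theorem 4.2 identifies the best ones. The least favorable setting turns out to be rare events with a common follow-up time. No pattern of dropout or staggered entry is worse.

The results are asymptotic and pointwise in the null law, and we have not studied small samples. Domination of the $\mathcal L$-class is proved for constant gains, with (4) bounding the loss for other noncrossing alternatives. The exact trade-off is proved for the survival component alone.

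## Supplementary material

Constants $C$ may depend on the null law and may change from line to line.

### S1. Preliminaries

We use the following standard facts (Fleming and Harrington, 1991, Chapters 3 and 6; van der Vaart, 1998, Chapters 6, 7 and 20).

Under a null law, $\sqrt N(\hat S^{(1)}-\hat S^{(0)})=SW_n+o_P(1)$ uniformly on the window. The cumulative sums $\hat V,\hat A,\hat m$ converge uniformly in probability to $V,A,m$. For $A$ this follows from
$$dA=\sigma_b^{-1}\sum_i(1-\pi^{(i)})\{P^{(i)}(X=1\mid T\ge t)-P^{(i)}(X=1\mid T=t)\}\,d\Lambda^{(i)},$$
which also gives $|dA|\le C\,dV$.

Under a contiguous alternative, $(B_n,W_n)$ converges to $(B+g/\sigma_b,\,W+D)$. Here $D$ is the covariance of $W$ with the limiting log-likelihood ratio. Hence $dD/dV\in L^2(V)$, and $D=\mathcal G/S$ on the window.

Conversely, let $K\in L^2(V)$. Multiply the hazard of group $i$ on $[0,\tau]$ by
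$$\Big\{1+\frac{(-1)^i(1-\pi^{(i)})K}{2y^{(i)}\sqrt N}\Big\}^2,$$
keeping the law of $X$ given $T$. This gives a contiguous alternative $P_n^K$ with $dD=K\,dV$ and log-likelihood ratio
$$\int K\,dW_n-\tfrac12\int K^2dV+o_P(1). \tag{6}$$

**Lemma S1.** *Let $\hat\mu$ be a random nonnegative measure on the death times, and put $\hat K(t)=\hat\mu[t,\tau]$. Suppose that $\max_j(j/n)^{1/4}\hat K(t_j)=O_P(1)$. Suppose also that $\hat K(t)\to_PK(t)=\mu[t,\tau]$ for almost every $t$, with $\mu$ deterministic. Then*
$$\int W_n\,d\hat\mu=\int W_n\,d\mu+o_P(1).$$
*Also, $U_n(x)=\int_{\tau_0}^\tau QSW_n\,dx+o_P(1)$ for every time scale. Under contiguous alternatives these integrals converge, jointly with $B_n$, to the corresponding integrals of $W+D$.*

*Proof.* Stop $\sqrt n(\hat\Lambda^{(i)}-\Lambda^{(i)})$ and $\sqrt n(\hat S^{(i)}/S^{(i)}-1)$ when the risk set falls below $n^{(i)}y^{(i)}(\tau)/2$. With probability tending to one this does not happen before $\tau$. The stopped processes are martingales with variance at most $CV(t)$. Doob's inequality on the blocks $\{2^{-k-1}<V\le2^{-k}\}$ gives
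$$\sup_{0<t\le\tau}|W_n(t)|/V(t)^{1/3}=O_P(1). \tag{7}$$
The same bound holds for $\sqrt N(\hat S^{(1)}-\hat S^{(0)})$ on the window.

Uniform order statistics satisfy $\max_jnU_{(j)}/j=O_P(1)$, by their representation through exponential sums. Applying this to the observed deaths in each group gives $\max_jnV(t_j)/j=O_P(1)$. Hence $\hat K\le O_P(1)V^{-1/4}$ and $K\le CV^{-1/4}$. By (7), the contribution of $(0,\varepsilon)$ to either integral is at most
$$O_P(1)\int_0^\varepsilon V^{-1/4}\,d(V^{1/3})=O_P(1)\,V(\varepsilon)^{1/12}.$$

On $[\varepsilon,\tau]$ the measures have masses bounded in probability. By asymptotic equicontinuity, we may replace $W_n$ by a step function on a fixed fine grid of points at which $\hat K$ converges. For this step function the two integrals differ by $o_P(1)$. Refining the grid and letting $\varepsilon\downarrow0$ proves the first claim.

The same truncation proves the claim for $U_n(x)$, because $V\le CF$ on the window and $\int F^{1/3}dx<\infty$. Contiguity preserves all these bounds, and the last claim follows by continuous mapping. ∎

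### S2. Proof of Theorem 3.1

*Uniqueness.* Let $\mu$ satisfy (3). By Fubini's theorem,
$$\kappa=\int H\,d\mu=\operatorname{Cov}(R,R-aB)=1-a\operatorname{Cov}(R,B)\ge1-a>0. \tag{8}$$
Therefore $H>0$ $m$-almost everywhere, and $d\mu\ge\kappa\,dm/H$. Since $m$ has full support and $H$ is continuous, $H\ge0$ on the window.

Let $\tilde R=aB+\int\tilde K\,dW$ be any variable of the same form with variance one, and let $r=\operatorname{Cov}(R,\tilde R)$. By (8),
$$\int H\,d\tilde\mu=\operatorname{Cov}(R,\tilde R-aB)=\kappa-(1-r). \tag{9}$$
If $\tilde\mu$ also solves (3), then (9) and the Cauchy–Schwarz inequality give
$$\{\kappa-(1-r)\}\{\tilde\kappa-(1-r)\}\ge\kappa\tilde\kappa\int\frac H{\tilde H}\,dm\int\frac{\tilde H}H\,dm\ge\kappa\tilde\kappa .$$
Both factors on the left are nonnegative, and $r\le1$. Hence $r=1$ and $\tilde\mu=\mu$.

*A bound on the sample weights.* The constraint in (1) is active at the solution. The Lagrange conditions read
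$$\hat H_j\mu_j=\hat\kappa\,\hat m_j,\qquad \hat H_j=\sum_{l\le j}(K_l\Delta\hat V_l+\hat a\Delta\hat A_l),\qquad\hat\kappa>0. \tag{10}$$
With probability tending to one, for a constant $C_0$ and all $j$,
$$\frac1{C_0n}\le\Delta\hat V_j\le\frac{C_0}n,\qquad|\Delta\hat A_j|\le C_0\Delta\hat V_j,\qquad\hat m_j\le\frac{C_0}n .$$
The constraint then bounds $\sum K_j^2\Delta\hat V_j$. It therefore also bounds $\hat\kappa=\sum K_j(K_j\Delta\hat V_j+\hat a\Delta\hat A_j)$.

If $K_j\ge2C_0$, monotonicity gives $\hat H_j\ge jK_j/(2C_0n)$. By (10), $K_j^2-K_{j+1}^2\le2K_j\mu_j\le C/j$. Summing,
$$K_j^2\le C\{1+\log(n/j)\}\quad\text{for all }j. \tag{11}$$

*Existence and convergence.* From any subsequence, extract one along which $\hat a,\hat V,\hat A,\hat m$ converge and the bounds above eventually hold, almost surely. Fix such an outcome. By (11) and Helly's theorem, a further subsequence has $\hat\kappa\to\kappa$ and $\hat\mu\to\mu$ vaguely on $(0,\tau]$, with $\mu$ carried by the window.

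By (11), the contribution of $(0,\varepsilon)$ to $\int\hat K^2d\hat V$ is uniformly small as $\varepsilon\downarrow0$. On $[\varepsilon,\tau]$ the functions $\hat K$ are monotone and uniformly bounded. Integration by parts and dominated convergence then show that $\hat H\to H$ uniformly and that the active constraint converges to $\operatorname{Var}R=1$. Passing to the limit in (10) gives (3).

A solution thus exists, and by uniqueness all subsequential limits equal it. Hence $\hat K\to K$ in probability at its continuity points in $(0,\tau)$.

Since $\Lambda^{(0)}=\Lambda^{(1)}$ on the window, $R_n=\hat aB_n+\int W_n\,d\hat\mu$. Lemma S1 gives the expansion and both noncentralities, using $\int Q\mathcal G\,dx=q\int\theta\,dm$. ∎

### S3. Proofs of Theorems 3.2 and 3.3

*Theorem 3.2.* The null limit of $L_n(x)$ is $aB+\int W\,d\tilde\mu$, where
$$d\tilde\mu=bQS\,dx=bq\,(Sx'/f)\,dm.$$
By (9), $\kappa-(1-r)=\int H\,d\tilde\mu>0$. Using $d\mu\ge\kappa\,dm/H$ and the Cauchy–Schwarz inequality,
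$$\eta_R\{\kappa-(1-r)\}\ \ge\ \kappa bq\int\frac{\mathcal G}{SH}\,dm\int\frac{HSx'}{f}\,dm\ \ge\ \kappa bq\Big(\int\sqrt\theta\,dm\Big)^2 .$$
This is (4). The first factor in (4) exceeds one unless $r=1$, in which case the two statistics are asymptotically equivalent. For $a=0$ it equals $1/r$. ∎

*Theorem 3.3.* For $a=0$, the ratio $H/V$ is a running average of the nonincreasing function $K$. Hence $H\ge V/C\ge F/C$ on the window, and $dx=d\Lambda/H$ defines a time scale.

The alternative $P_n^K$ has $\mathcal G=SH$, which is a gain of $1$ on this scale. Moreover, $QS\,dx=q\,dm/H=q\,d\mu$, so $L_n(x)=R_n+o_P(1)$. By (6), the likelihood ratio is $\mathcal E_n=\exp\{R_n-\frac12+o_P(1)\}$.

Let $\chi_n$ be the given tests. Their level and power imply, with expectation under the null law,
$$\limsup_n E\big[(I\{R_n>z_\alpha\}-\chi_n)(\mathcal E_n-e^{z_\alpha-1/2})\big]\le0 .$$
The integrand is uniformly integrable by contiguity. Up to $o_P(1)$ it equals
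$$|I\{R_n>z_\alpha\}-\chi_n|\,\big|e^{R_n-1/2}-e^{z_\alpha-1/2}\big|.$$
Since $R_n$ has a continuous limit law, $I\{R_n>z_\alpha\}-\chi_n\to_P0$. ∎

### S4. An inequality of Stein type, and proof of Theorem 4.1

Put $y=Sv_c\psi$. Since $dV=d\Lambda/(Sv_c)$, we have $q\,dm=y^2dV$. Use $u=m[0,t]\in(0,1]$ as the time variable, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. The function $y$ is nonincreasing and bounded away from $0$ and $\infty$.

For $\beta\in L^2$ define
$$H_\beta(u)=\int_0^u\frac\beta y,\qquad\text{and, when }H_\beta\ge0,\qquad w_\beta(u)=\frac1{y(u)}\int_u^1\frac1{H_\beta}.$$
A hazard effect $\psi\beta$ has $D=qH_\beta$. Substitution gives three facts.

- The test based on $\int yw\,dW_n$ has noncentrality $\sqrt q\,\langle w,\beta\rangle/\|w\|$. The log-rank test with weight $\psi$ is the case $w=1$.
- If the gain is constant on the scale $x$, then $QS\,dx\propto du/H_\beta$. So $L_n(x)$ corresponds to $w_\beta\in L^2$. Since $\langle w_\beta,\beta\rangle=1$, its noncentrality is $\sqrt q/\|w_\beta\|$.
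- The solution of (3), written as $w=\sqrt q\,K/y$, satisfies $\|w\|=1$ and $w_w=w$.

**Lemma S2.** *Suppose $H_\beta\ge0$ and $w=w_\beta\in L^2$. Let $J$ be concave and continuously differentiable on $[0,\infty)$, with $J(0)=0$ and $J'$ nonnegative and bounded. Then*
$$\int_0^u\beta\,J(w)\ \ge\ \int_0^uJ'(w),\qquad 0<u\le1 .$$

*Proof.* Let $K_0=yw$ and $\Psi=yJ(K_0/y)\ge0$. The function $K_0$ is locally absolutely continuous, with derivative $-1/H_\beta$. By concavity, $yJ(K_0/y)$ is nondecreasing in $y$ for fixed $K_0$. Since $y$ is nonincreasing in $u$, the chain rule for functions of bounded variation gives
$$d\Psi\le-\frac{J'(w)}{H_\beta}\,du,$$
including at the jumps of $y$. Therefore
$$d(H_\beta\Psi)\le\{\beta J(w)-J'(w)\}\,du .$$

As $u\downarrow0$ we have $H_\beta=o(u^{1/2})$. Also $\Psi\le CK_0=O(u^{-1/2})$, because $K_0$ is monotone and square integrable. Thus $H_\beta\Psi$ starts at zero and is nonnegative. Integration finishes the proof. ∎

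*Proof of Theorem 4.1.* The Mills ratio $M(z)=\int_0^\infty e^{-zt-t^2/2}dt$ is decreasing and convex, with $M'=zM-1$. The function $J=1-\sqrt{2/\pi}\,M$ satisfies the conditions of Lemma S2, and
$$zJ(z)-J'(z)=z-\sqrt{2/\pi}.$$
Apply the lemma to the fixed point $w=w_w$. It gives $\int_0^uw\ge\sqrt{2/\pi}\,u$ for every $u$.

A nonnegative nonincreasing $\beta$ is a mixture of indicators of intervals $(0,u]$. Hence $\langle w,\beta\rangle\ge\sqrt{2/\pi}\,\langle1,\beta\rangle$, as required. ∎

### S5. The least favorable censoring pattern

From now on $\psi=1$, so $y\le1$. Define
$$\mathcal B_y=\{\beta\in L^2:\ H_\beta\ge0,\ \|w_\beta\|\le1\}.$$
This set contains all large constants. It is convex because $1/H$ is convex in $H$. It is stable under addition of any $\tilde\beta$ with $H_{\tilde\beta}\ge0$. We write $\mathcal B_1$ for the case $y\equiv1$.

**Lemma S3.** *For each $\nu\in[0,1)$, each $y$ as above, each $\beta\in\mathcal B_y$ and each $\gamma\ge0$,*
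$$\|\beta+\gamma\|\ge\sqrt{e_1(\nu)}+\gamma\sqrt{e_2(\nu)} . \tag{12}$$
*For $y\equiv1$, equality holds at a pair $(\beta_\nu,\gamma_\nu)$ with $\|w_{\beta_\nu}\|=1$ and $H_{\beta_\nu}(u)\ge u/C$. Here $\gamma_\nu>0$ if $\nu>0$. For $\nu=0$ we have $\gamma_0=0$, $\|\beta_0\|=1$ and $\langle\beta_0,1\rangle=\sqrt{2/\pi}$.*

*Proof. Step 1: a concave score function.* For $z\ge0$ let
$$h(z)=\int_0^\infty(z+t)\,t^{-\nu}e^{-zt-t^2/2}\,dt .$$
Integration by parts gives $h'=\nu\int_0^\infty t^{-\nu}e^{-zt-t^2/2}dt$ and $h''=zh'-\nu h$. Thus $k=h'/h$ satisfies
$$0\le k\le\nu/z,\qquad k(0)=c/2,\qquad k'=zk-\nu-k^2 . \tag{13}$$

Let $\xi$ have density $\varphi\propto h^2e^{-z^2/2}$ on $[0,\infty)$, so that $-\varphi'/\varphi=z-2k$. Differentiating (13) in $z$, and separately in $\nu$, gives
$$(\varphi k')'=\varphi k,\qquad(\varphi k'')'=2\varphi k'(1-k'),\qquad(\varphi\,\partial_\nu k)'=-\varphi . \tag{14}$$
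The three differentiated products vanish at infinity, since the derivatives of $k$ grow at most polynomially. The first identity yields $k'\le0$, and the second then yields $k''\ge0$.

Therefore $J(z)=z-2k(z)+c$ satisfies the conditions of Lemma S2. By (13),
$$2J'+2cJ-J^2=4\nu+2+c^2-z^2 . \tag{15}$$

*Step 2: moments.* Integrating the third identity in (14) gives $\varphi(0)=2/c'(\nu)$. Integration by parts against $\varphi'=-(J-c)\varphi$ gives
$$EJ(\xi)=c+\varphi(0)=\ell,\qquad E\{(J-c)J\}(\xi)=EJ'(\xi),\qquad E\xi^2=1+2E\{\xi k(\xi)\}.$$
The first identity in (14) gives $Ek'(\xi)=-E\{\xi k(\xi)\}$, so $EJ'(\xi)=E\xi^2$. Taking expectations in (15) now yields
$$E\xi^2=EJ'(\xi)=s,\qquad EJ(\xi)^2=s+c\ell,\qquad 4\nu+2+c^2-s=s+c\ell . \tag{16}$$
Since $h$ is nondecreasing, $s\ge1$. Since $c'>0$, also $s\le3$.

*Step 3: comparison with $y\equiv1$.* Put $\gamma_\nu=c\sqrt s$. Take any $y$ and any $\beta\in\mathcal B_y$. Let $\tilde\beta=\beta/\sqrt s$ and $w=w_{\tilde\beta}$, so that $\|w\|^2\le s$. Lemma S2, (15) and (16) give
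$$\|\tilde\beta+c\|^2\ge\int\{2(\tilde\beta+c)J(w)-J(w)^2\}\ge\int(2J'+2cJ-J^2)(w)\ge s+c\ell .$$

Realize $\xi$ on $(0,1)$ through $u=\int_{\xi(u)}^\infty\varphi$, and set $\beta_\nu=\sqrt s\,\{J(\xi)-c\}$. For $y\equiv1$ we find
$$H_{\beta_\nu}=\sqrt s\,\varphi(\xi),\qquad w_{\beta_\nu}=\xi/\sqrt s.$$
Thus $\|w_{\beta_\nu}\|=1$ and $\|\beta_\nu+\gamma_\nu\|^2=s(s+c\ell)$. The function $H_{\beta_\nu}$ is concave and positive at $1$, so $H_{\beta_\nu}\ge u/C$. We have proved that
$$\|\beta+\gamma_\nu\|\ge\|\beta_\nu+\gamma_\nu\|\qquad\text{for every }y\text{ and every }\beta\in\mathcal B_y . \tag{17}$$

*Step 4: supporting lines.* By (17), $\beta_\nu+\gamma_\nu$ is the point of least norm in the convex set $\mathcal B_1+\gamma_\nu$. Its direction $j_\nu=J(\xi)/\sqrt{s+c\ell}$ therefore satisfies
$$\langle j_\nu,\beta\rangle\ge\langle j_\nu,\beta_\nu\rangle=\sqrt{e_1(\nu)}\quad(\beta\in\mathcal B_1),\qquad\langle j_\nu,1\rangle=\sqrt{e_2(\nu)} .$$

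The function $\nu\mapsto\gamma_\nu$ is continuous, vanishes at $0$, and tends to infinity as $\nu\to1$. Given $\gamma\ge0$, choose $\nu'$ with $\gamma_{\nu'}=\gamma$. For $\beta\in\mathcal B_y$, (17) gives
$$\|\beta+\gamma\|\ge\|\beta_{\nu'}+\gamma\|\ge\langle j_\nu,\beta_{\nu'}+\gamma\rangle\ge\sqrt{e_1(\nu)}+\gamma\sqrt{e_2(\nu)} .$$
Equality holds at $(\beta_\nu,\gamma_\nu)$ when $y\equiv1$. For $\nu=0$, the variable $\beta_0=\xi$ is half-normal, which gives the last assertions. ∎

### S6. Proof of Theorem 4.2

*Step 1: the limiting weight.* Fix $\nu$, and in Steps 1–4 abbreviate $e_i=e_i(\nu)$. Let $\mathcal D_y$ be the closed convex hull of $e_1^{-1/2}\mathcal B_y$ and the constant function $e_2^{-1/2}$. Let $w_y^*$ be its point of least norm. It is characterized by
$$w_y^*\in\mathcal D_y,\qquad\langle w_y^*,\beta\rangle\ge\|w_y^*\|^2\quad(\beta\in\mathcal D_y). \tag{18}$$
By (12) and convexity of $\mathcal B_y$, we have $1\le\|w_y^*\|\le e_2^{-1/2}$. Consequently
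$$\frac{\langle w_y^*,\beta\rangle}{\|w_y^*\|}\ge\frac{\sqrt{e_1}}{\|w_\beta\|}\quad\text{whenever }w_\beta\in L^2,\qquad\frac{\langle w_y^*,1\rangle}{\|w_y^*\|}\ge\sqrt{e_2}.$$
By Section S4, these are the two required efficiencies. It remains to estimate the weight.

Put $K_y^*=yw_y^*$. The set $\mathcal D_y$ is stable under addition of any $\tilde\beta$ with $H_{\tilde\beta}\ge0$. So (18) gives $\int K_y^*H'\ge0$ for every nonnegative Lipschitz $H$ with $H(0)=0$. Hence $K_y^*$ has a nonnegative, nonincreasing version, which we write as $K_y^*(u)=\mu^*[u,1]$.

*Step 2: an envelope.* Suppose $\delta\le y\le1$. We show that $K_y^*(u)\le Cu^{-1/4}$, with $C$ depending only on $\delta$ and $\nu$. Drop the subscript $y$. For $\varepsilon\le1/2$ let $K^\varepsilon=\min\{K^*,K^*(\varepsilon)\}$.

For $\beta\in\mathcal B_y$ define
$$\tilde H=\frac{H_\beta}{1+\zeta H_\beta},\qquad\zeta(u)=\Big(\frac1u-\frac1{2\varepsilon}\Big)_+ .$$
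Then $\tilde H\le H_\beta$ everywhere, and $\tilde H\le2u$ on $(0,\varepsilon]$. Differentiation shows that $\tilde\beta=y\tilde H'\in L^2$. Since $1/\tilde H=1/H_\beta+\zeta$, we have $\|w_{\tilde\beta}\|\le1+C\sqrt\varepsilon$. By (18),
$$\langle K^\varepsilon/y,\beta\rangle=\int_{[\varepsilon,1]}H_\beta\,d\mu^*\ \ge\ \int\tilde H\,d\mu^*-2\int_0^\varepsilon K^*\ \ge\ \sqrt{e_1}\,\|w^*\|^2-C\sqrt\varepsilon .$$
Also, $\langle K^\varepsilon/y,1\rangle\ge\langle w^*,1\rangle-\int_0^\varepsilon w^*\ge\sqrt{e_2}\,\|w^*\|^2-C\sqrt\varepsilon$.

Thus $\langle K^\varepsilon/y,\cdot\rangle\ge\|w^*\|^2-C\sqrt\varepsilon$ on $\mathcal D_y$. Evaluating at $w^*$ gives $\|K^\varepsilon/y\|\ge\|w^*\|-C\sqrt\varepsilon$. Hence
$$\frac\varepsilon2\{K^*(\varepsilon/2)-K^*(\varepsilon)\}^2\le\|w^*\|^2-\|K^\varepsilon/y\|^2\le C\sqrt\varepsilon .$$
Since $K^*(1/2)\le C$, summing the increments over dyadic $\varepsilon$ proves the envelope.

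*Step 3: continuity in $y$.* Let $y_n\to y$ almost everywhere, all these functions being nonincreasing with values in $[\delta,1]$. By Step 2 and Helly's theorem, every subsequence of $w_{y_n}^*$ has a further subsequence converging in $L^2$ to some $w$. We verify (18) for $w$.

If $\beta\in\mathcal B_y$, then $\beta y_n/y$, multiplied by a factor tending to one, belongs to $\mathcal B_{y_n}$. So the inequality in (18) passes to the limit.

For membership, write
$$w_{y_n}^*=\lambda_ne_1^{-1/2}\beta_n+(1-\lambda_n)e_2^{-1/2}+o(1),\qquad \beta_n\in\mathcal B_{y_n},$$
and pass to a subsequence with $\lambda_n\to\lambda\in[0,1]$. If $\lambda>0$, then $\beta_n$ converges in $L^2$, and its limit lies in $\mathcal B_y$ by Fatou's lemma. If $\lambda=0$, then $w=e_2^{-1/2}+\tilde\beta$ with $H_{\tilde\beta}\ge0$. In both cases $w\in\mathcal D_y$. Hence $w_{y_n}^*\to w_y^*$ in $L^2$.

*Step 4: the test.* Take $\hat Q=\hat v_c$ and $u_j=\hat m_1+\dots+\hat m_j$. Define
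$$\hat y(u)=\{1-\hat F(t_j-)\}\,\hat v_c(t_j)\quad\text{for }u\in(u_{j-1},u_j],\qquad K_j=K^*_{\hat y}(u_j).$$
Reject when
$$\sqrt N\sum_jK_j\,\Delta(\hat\Lambda^{(0)}-\hat\Lambda^{(1)})(t_j)>z_\alpha\Big(\sum_jK_j^2\Delta\hat V_j\Big)^{1/2}.$$
This is a rank test.

The function $\hat y$ is nonincreasing and converges in probability to $y$ at its continuity points. With probability tending to one, $\hat y$ is bounded away from zero and $u_j\ge j/(Cn)$. Steps 2 and 3 therefore verify the conditions of Lemma S1. The envelope also gives convergence of the variance estimate, as in Section S2. So the test has asymptotic level $\alpha$ and the efficiencies found in Step 1.

*Step 5: the converse.* Let tests $\chi_n$ attain an arbitrary pair $(e_1,e_2)$. Take a null law with no censoring before $\tau$, so that $S(\tau)\le y\le1$. Let $\beta$ be the positive multiple of $y\beta_\nu$ with $\|w_\beta\|=1$. Since $H_\beta\ge u/C$, this hazard effect is a constant gain on a time scale.

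Consider the alternatives (6) with hazard effects $t\beta/\sqrt q$ and $t/\sqrt q$, for $t>0$. Along a subsequence, $\chi_n$ and the two scores converge jointly under the null law to $(\chi,Z_1,Z_2)$. Here $0\le\chi\le1$ and $E\chi\le\alpha$. The pair $(Z_1,Z_2)$ is centered normal, with covariance equal to the Gram matrix of $(\beta,1)$. Attainability gives
$$E\{\chi\,e^{tZ_i-t^2\operatorname{Var}(Z_i)/2}\}\ge\Phi(t\sqrt{e_i}-z_\alpha),\qquad i=1,2,\quad t>0 .$$
Letting $t\downarrow0$ gives $E\chi=\alpha$ and $E(\chi Z_i)\ge\phi(z_\alpha)\sqrt{e_i}$.

By the Neyman–Pearson lemma, $E\{\chi(Z_1+\gamma Z_2)\}\le\phi(z_\alpha)\|\beta+\gamma\|$. Now let $S(\tau)\to1$, so that $\beta\to\beta_\nu$ in $L^2$. We obtain
$$\sqrt{e_1}+\gamma\sqrt{e_2}\le\|\beta_\nu+\gamma\|\qquad\text{for all }\nu\in[0,1),\ \gamma\ge0 . \tag{19}$$

For $\nu>0$, take $\gamma=\gamma_\nu>0$. The equality case of Lemma S3 shows that $(e_1(\nu),e_2(\nu))$ is maximal.

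For $\nu=0$, taking $\gamma=0$ gives $e_1\le1$. Since $\|\beta_0+\gamma\|=1+\gamma\sqrt{2/\pi}+o(\gamma)$, inequality (19) also shows that $e_1=1$ forces $e_2\le2/\pi$.

Finally, $e_1(\nu)$ is continuous and equals $1$ at $\nu=0$. It tends to $0$ as $\nu\to1$, because $s\le3$ and $c\to\infty$. Every attainable $e_1>0$ therefore equals some $e_1(\nu)$, and maximality gives $e_2\le e_2(\nu)$. ∎
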